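# FENCHEL DUALITY IN LEBESGUE SPACES AFTER CORRECTING THE DATA ON A SET OF SMALL MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible problems $\inf_x\{f(x)+g(Ax+u)\}$, where $f,g$ are proper convex functions and $A$ is a linear map into a space $L^r$ over a separable probability space. We ask whether duality can be restored by changing $u$ on a set of arbitrarily small measure. Suppose that $g$ is nondecreasing and that a Slater condition in measure, weaker than the quasi-interior condition, is satisfied. If $r<\infty$ and the dual is feasible, strong Fenchel duality holds after such a correction, without any continuity or semicontinuity assumption. No weaker condition on $\operatorname{dom}g-A(\operatorname{dom}f)$ ensures this. If $r=\infty$ and the primal space is a separable normed space, one small set serves for all continuous convex perturbations of the objective whose value function is proper and weak\* lower semicontinuous, and the multipliers are integrable. For closed coercive problems in $L^1$ with $g$ bounded on bounded sets, there is one small set on which every $u$ can be changed so that total duality holds. For nonconvex problems with objective bounded below, a correction makes the $L^1$ penalty exact at almost every constraint level.

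**Key words.** strong, stable and total Fenchel duality, quasi-interior, Lagrange multipliers, correction theorems

**AMS subject classifications.** Primary, 49N15, 90C25; Secondary, 90C46, 46E30

**1. Introduction.** Let $(\Omega,\Sigma,\mu)$ be a probability space for which $L^1$ is separable. For $1\le r\le\infty$, we pair $Y=L^r$ with $Y^*=L^{r'}$, where $1/r+1/r'=1$. Thus $L^\infty$ carries its weak\* topology, and multipliers are always functions. Let $X$ be a real vector space, $A:X\to Y$ a linear map, and $f:X\to\mathbb R\cup\{+\infty\}$, $g:Y\to\mathbb R\cup\{+\infty\}$ proper convex functions with
$$0\in U:=\operatorname{dom}g-A(\operatorname{dom}f).$$
Given a convex function $\varphi:X\to\mathbb R$ and $u\in Y$, consider the problem
$$(P_{\varphi,u})\qquad \inf_{x\in X}\{\varphi(x)+f(x)+g(Ax+u)\}$$
and its dual
$$(D_{\varphi,u})\qquad \sup_{y^*\in Y^*}\{\langle y^*,u\rangle-(f+\varphi)^*(-A^*y^*)-g^*(y^*)\},$$
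where $A^*y^*$ is the linear form $\langle y^*,A(\cdot)\rangle$. *Strong duality* means here that the two values are finite and equal and that the dual is solvable. *Total duality* requires a primal solution as well.

Li, Fang, López, and López [15] studied these problems for functions that need not be lower semicontinuous (lsc) and operators that need not be continuous. Their condition $(CC)_A$ characterizes stable duality, which concerns all continuous linear $\varphi$ with $u=0$. Their converse $(CC)_A$ characterizes primal attainment without gap for all $u$, with $\varphi=0$. They asked whether $(CC)_A$ follows from the condition of Boţ, Csetnek, and Wanka [4]. That condition combines a requirement involving the optimal value with the quasi-interior condition
$$(1.1)\qquad \operatorname{cl}\operatorname{cone}U=Y.$$
Boţ and Csetnek [3] answered in the negative.

Behind the question lies the problem of pointwise inequality constraints, for which $g$ is the indicator function of $\{y:y\le c\}$. For $r<\infty$ this set usually has no interior point, whereas (1.1) holds as soon as some $x\in\operatorname{dom}f$ satisfies $Ax<c$ almost everywhere. But (1.1) alone gives no multiplier. Duality theorems based on quasi-relative interiors use a finite dimensional constraint space [2] or further hypotheses on epigraphs [4, 10]. Even under a uniform Slater condition, multipliers may be singular, as in state-constrained control [8] and stochastic programming [17]. The Brøndsted–Rockafellar theorem [6] gives multipliers for a dense set of feasible $u$, but it needs an lsc value function and may change every constraint. For monotone convex functions, subdifferentiability without semicontinuity is known at interior points of the domain [18].

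We show that the failure of duality can be repaired on a set of arbitrarily small measure.

- Section 3 treats nondecreasing $g$, $r<\infty$, and feasible duals. Under a condition $(SM)$ implied by (1.1), one relaxation on a small set gives strong duality for any prescribed countable family of objectives. Nothing topological is assumed about $f$, $g$, or $A$. Condition $(SM)$ is the weakest possible condition on $U$.
- Section 4 treats nondecreasing $g$, $r=\infty$, and a separable normed space $X$. Under $(SM)$, the small set can be chosen *before* the objective. It then serves every continuous convex $\varphi$ whose value function is proper and weak\* lsc. The correction itself must depend on $\varphi$, so $(CC)_A$ cannot be recovered in general.
- Section 5 gives a fixed small set for converse and total duality in $L^1$. It assumes closedness, coercivity, and boundedness of $g$ on bounded sets, but no monotonicity.
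- Section 6 drops convexity, for objectives bounded below. It gives a counterpart, for almost everywhere constraints, of Clarke's theorem [9] that problems with finitely many inequalities are calm for almost all right-hand sides.

The form of these statements comes from the correction theorems of Luzin and Menshov [16], and from Grigorian's theorem [13], in which the exceptional set is independent of the function. Two further ideas are borrowed. When an $\ell^1$-penalized problem has a solution, complementary slackness bounds the proportion of violated constraints, as is familiar from support vector machines [19]. In sections 3 and 6 no such solution is available. Confining the concentration of one sequence to a small set is the idea of the biting lemma [7]. In sections 4 and 5 one set has to serve uncountably many problems.

**2. Notations and preliminary results.** We follow [21] for convex analysis. Inequalities between measurable functions hold almost everywhere, and numbers are identified with constant functions. We write $1_E$ for the characteristic function of $E$, $E^c$ for its complement, and $L^r(E)$ for the functions in $L^r$ vanishing off $E$. A function $k$ on $Y$ is *nondecreasing* if $y\le y'$ implies $k(y)\le k(y')$.

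Let $h_\varphi(u)$ be the value of $(P_{\varphi,u})$, and put $h=h_0$. The function $h_\varphi$ is convex, $\{h_\varphi<+\infty\}=U$, and
$$h_\varphi^*(y^*)=(f+\varphi)^*(-A^*y^*)+g^*(y^*).$$
We call the dual *feasible* if this expression is finite for some $y^*\in Y^*$. Equivalently, $h_\varphi$ has a continuous affine minorant. Strong duality holds for $(P_{\varphi,u})$ exactly when $h_\varphi(u)$ is finite and $h_\varphi$ has a subgradient in $Y^*$ at $u$. These subgradients are then the dual solutions. If $g$ is nondecreasing, so is $h_\varphi$, and $u'\le u\in U$ implies $u'\in U$.

*Remark* 2.1. (a) In [15], $X$ is locally convex and the dual variable is restricted by requiring $A^*y^*$ to be continuous. The two duals agree if $A$ is continuous, or if $f+\varphi$ is bounded above on a nonempty open set.

(b) Nonlinear convex constraints $G(x)+u\le0$ are included. Use the variable $(x,y)$, put the condition $G(x)\le y$ into $f$, and let $A(x,y)=y$.

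Besides Ekeland's principle [12], we use the following results.

**(BB)** [5] Let $\preceq$ be a reflexive and transitive relation in which every increasing sequence has an upper bound. Let $J$ be a real function, bounded below, such that $m\preceq m'$ implies $J(m')\le J(m)$. Then for each $m_0$ there is $m\succeq m_0$ with $J(m')=J(m)$ for all $m'\succeq m$.

**(BR)** [6] If $k$ is a proper lsc convex function on a Banach space, the range of $\partial k$ is norm dense in $\operatorname{dom}k^*$.

**(YH)** [20] Let $ba$ be the norm dual of $L^\infty$. Each positive $\lambda\in ba$ has a decomposition $\lambda=\lambda_a+\lambda_s$ with $0\le\lambda_a\in L^1$ and $\lambda_s\ge0$, where $\lambda_s(1_{S^c})=0$ for suitable sets $S$ of arbitrarily small measure.

**(K)** [14] Each bounded sequence $(y_n)$ in $L^1$ has convex combinations $\tilde y_n\in\operatorname{co}\{y_k:k\ge n\}$ converging almost everywhere to an element of $L^1$.

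LEMMA 2.1. *Let $r<\infty$, and let $k:Y\to\mathbb R\cup\{+\infty\}$ be convex, nondecreasing, and finite at $u$. If $k(u-a)\ge k(u)-L\|a\|_r$ for all $a\ge0$, then $k$ has a subgradient $y^*\ge0$ at $u$ with $\|y^*\|_{r'}\le L$.*

*Proof.* For every $v\in Y$ we have $k(u+v)\ge k(u-v^-)\ge k(u)-L\|v\|_r$. The sandwich theorem gives a subgradient of norm at most $L$. It is nonnegative because $k$ is nondecreasing. □

Modulo null sets, $\Sigma$ is a complete metric space for the distance $\mu(E\triangle E')$.

DEFINITION 2.2. *A statement holds for a* typical *set $E$ if it holds for all $E$ in a dense $G_\delta$ subset of $\Sigma$.*

Such a statement holds for some sets of arbitrarily small measure, since $\{E:\mu(E)<\varepsilon\}$ is nonempty and open.

LEMMA 2.3. *Let countably many sequences in $L^1$ be given, each tending to $0$ in measure. For a typical $E$, each of them has a subsequence tending to $0$ in $L^1$-norm on $E^c$.*

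*Proof.* For one sequence $(y_n)$ and $j\in\mathbb N$, let $O_j$ consist of the sets $E$ such that $\int_{E^c}|y_n|<1/j$ for some $n\ge j$. It is open by absolute continuity of the integral. It is dense because, for $n\ge j$, it contains $E\cup\{|y_n|>1/(2j)\}$, and these sets tend to $E$. Intersect over all $j$ and all the sequences, and apply Baire's theorem. □

**3. A regularity condition and strong Fenchel duality.** Throughout this section and the next, $g$ is nondecreasing unless stated otherwise.

DEFINITION 3.1. *The set $U$ satisfies the* Slater condition in measure *$(SM)$ if for each $\varepsilon>0$ there is $u\in U$ with $\mu\{u\le0\}<\varepsilon$.*

For the constraint $Ax\le c$, this says that points of $\operatorname{dom}f$ satisfy the inequality strictly outside sets of arbitrarily small measure.

LEMMA 3.2. *Let $1\le r\le\infty$.*

(i) *Condition* (1.1) *implies $(SM)$.*

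(ii) *If $(SM)$ holds and $\varepsilon>0$, there are $\eta>0$ and $u_0\le0$ in $Y$ such that $u_0+\eta\in U$, $\|u_0\|_r<\varepsilon$, and $\mu\{u_0\ne0\}<\varepsilon$.*

*Proof.* (i) By (1.1), the constant $1$ lies in the weak closure of $\operatorname{cone}U$ in $L^1$, hence in its norm closure. It remains to note that $\mu\{u\le0\}\le\|1-tu\|_1$ for $t\ge0$.

(ii) Choose $\bar u\in U$ and $\eta_0>0$ with $\mu\{\bar u<\eta_0\}<\varepsilon$. For small $t\in(0,1]$, put $u_0=-t(\eta_0-\bar u)^+$ and $\eta=t\eta_0$. Then $u_0+\eta\le t\bar u\in U$. □

The next lemma is a variational principle without semicontinuity. It measures relaxations in $L^r$ and tightenings in $L^\infty$. Monotonicity controls limits of the former, and convexity controls limits of the latter.

LEMMA 3.3. *Let $r<\infty$ and $\eta>0$. Let $H:\{v\in L^r:v\le\eta\}\to\mathbb R$ be convex and nondecreasing, with $H(-b)\ge-\alpha-\beta\|b\|_r$ for $b\ge0$, where $\beta\ge0$. Given $N,\kappa>0$ and $M\ge\beta$, there is $b\ge0$ in $L^r$ such that*
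$$(3.1)\qquad H(-b)+N\|b\|_1+M\|b\|_r\le H(0),$$
$$(3.2)\qquad H(-b-a)\ge H(-b)-(N+M+\kappa)\|a\|_r\quad\text{for all }a\ge0,$$
$$(3.3)\qquad N\eta\,\mu\{b>0\}\le H(\eta)-H(-b)+\kappa.$$

*Proof.* On the positive cone of $L^r$ define
$$J(b)=H(-b)+N\|b\|_1+M\|b\|_r,$$
$$d(b,b')=\|(b'-b)^+\|_r+\eta^{-1}\|(b-b')^+\|_\infty .$$
Then $J\ge-\alpha$. The function $d$ has values in $[0,+\infty]$, satisfies the triangle inequality, and is lsc in $b'$ for the $L^r$-norm. Moreover, $\|b'-b\|_r\le(1+\eta)d(b,b')$. If $d(b,b')\le t\le1$, then $-b'\le-b+t\eta\le(1-t)(-b)+t\eta$, and so
$$(3.4)\qquad H(-b')\le(1-t)H(-b)+tH(\eta).$$

Write $b\preceq b'$ if $J(b')+\kappa d(b,b')\le J(b)$. Let $(b_n)$ be increasing for this relation, let $J_\infty=\lim J(b_n)$, and put $t_n=(J(b_n)-J_\infty)/\kappa$. Then $t_n\to0$ and $d(b_n,b_m)\le t_n$ for $m\ge n$. Hence $b_n$ converges in $L^r$ to some $b_\infty\ge0$, and $d(b_n,b_\infty)\le t_n$. By (3.4), $H(-b_\infty)\le\lim H(-b_n)$, so $J(b_\infty)\le J_\infty$. Therefore
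$$J(b_\infty)+\kappa d(b_n,b_\infty)\le J_\infty+\kappa t_n=J(b_n),$$
and $b_\infty$ is an upper bound of the sequence.

By (BB) there is $b\succeq0$ such that
$$(3.5)\qquad J(b')+\kappa d(b,b')\ge J(b)\quad\text{for all }b'\ge0.$$
The relation $b\succeq0$ gives (3.1), and the choice $b'=b+a$ gives (3.2).

Finally take $b'=(b-t\eta)^+$ with $0<t\le1$. Then $d(b,b')\le t$ and $\|b'\|_r\le\|b\|_r$. From (3.4) and (3.5) we get
$$N\int\min(b,t\eta)\,d\mu\le t\,\big(H(\eta)-H(-b)+\kappa\big).$$
Dividing by $t$ and letting $t\downarrow0$ proves (3.3). □

THEOREM 3.4. *Let $r<\infty$, let $g$ be nondecreasing, and assume $(SM)$. Let $\varphi_1,\varphi_2,\dots$ be real convex functions on $X$ whose dual problems are feasible. Then for each $\varepsilon>0$ there is $u\le0$ in $L^r$ with*
$$\mu\{u\ne0\}<\varepsilon,\qquad\|u\|_r<\varepsilon,$$
*such that strong duality holds for $(P_{\varphi_i,u})$ for every $i$.*

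*Proof.* Take $u_0$ and $\eta$ from Lemma 3.2(ii), applied with $\varepsilon/2$, and put $k_i=h_{\varphi_i}(u_0+\cdot)$. By dual feasibility there are $\alpha_i,\beta_i\ge0$ with
$$-\alpha_i-\beta_i\|v\|_r\le k_i(v)\le k_i(\eta)<+\infty\quad\text{for }v\le\eta.$$
Choose $c_i>0$ with $\sum c_i(\alpha_i+\beta_i+|k_i(\eta)|)<\infty$. Then $H=\sum c_ik_i$ satisfies the assumptions of Lemma 3.3, with $\alpha=\sum c_i\alpha_i$ and $\beta=\sum c_i\beta_i$.

Apply that lemma with $\kappa=1$ and $M=\beta+N$. By (3.1) and (3.3),
$$N\|b\|_r\le H(0)+\alpha,\qquad N\eta\,\mu\{b>0\}\le H(\eta)+\alpha+\beta\|b\|_r+1.$$
For large $N$, the function $u=u_0-b$ therefore satisfies the two smallness requirements.

For $a\ge0$, every term of the series
$$H(-b)-H(-b-a)=\sum_ic_i\big(h_{\varphi_i}(u)-h_{\varphi_i}(u-a)\big)$$
is nonnegative. By (3.2), each term is at most $(N+M+1)\|a\|_r$. Lemma 2.1 now gives a subgradient of each $h_{\varphi_i}$ at $u$. □

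*Remark* 3.1. The corrected value is $h_{\varphi_i}^{**}(u)$. Since $h_{\varphi_i}^{**}$ is lsc and nondecreasing, this value tends to that of the original dual $(D_{\varphi_i,0})$ as $\varepsilon\to0$.

Condition $(SM)$ cannot be weakened.

THEOREM 3.5. *Let $r<\infty$. Let $U\subseteq L^r$ be a convex set containing $0$, such that $u'\le u\in U$ implies $u'\in U$. Suppose that $U$ fails $(SM)$. Then there are $\varepsilon>0$ and a triple $(f,g,A)$, with $g$ nondecreasing, feasible dual, and $\operatorname{dom}g-A(\operatorname{dom}f)=U$, for which $(P_{0,u})$ fails strong duality whenever $\mu\{u\ne0\}<\varepsilon$.*

*Proof.* Choose $\varepsilon>0$ with $\mu\{u\le0\}\ge2\varepsilon$ for all $u\in U$. If $\mu(E)<\varepsilon$, then $1_{E^c}$ has distance at least $\varepsilon^{1/r}$ from the convex cone $1_{E^c}\operatorname{cone}U$. Separation gives $\lambda_E\in L^{r'}(E^c)$ with $\int\lambda_E=1$ and $\langle\lambda_E,u\rangle\le0$ on $U$. Since $U$ contains all nonpositive functions of $L^r$, we have $\lambda_E\ge0$.

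On $U$, the function $\tau(u)=\inf_{\mu(E)<\varepsilon}\langle\lambda_E,-u\rangle$ is finite, nonnegative, concave, and nonincreasing. Let $X=\{0\}$ and $f=0$. Let $g=-\min(1,\sqrt\tau)$ on $U$, and $g=+\infty$ elsewhere. Then $h=g$ is convex, nondecreasing, and bounded below.

If $u\in U$ and $\mu\{u\ne0\}<\varepsilon$, then $\tau(u)=0$. Hence $h(u-t)=-\sqrt t$ for $0\le t\le1$, and $h$ has no subgradient at $u$. □

Under a uniform Slater condition, the size of the set can be traded against the size of the multiplier.

THEOREM 3.6. *Let $r=1$, let $g$ be nondecreasing, and let $h$ be bounded below. Suppose that a constant $\eta>0$ belongs to $U$, and put $\Delta=(h(\eta)-\inf h)/\eta$. If $\varepsilon,L>0$ and $\varepsilon L>\Delta$, there is $u\le0$ with $\mu\{u\ne0\}<\varepsilon$ such that $(P_{0,u})$ has strong duality with a dual solution $0\le y^*\le L$.*

*Proof.* Apply Lemma 3.3 to $H=h$ with $M=\beta=0$ and $N=L-\kappa$. By (3.3), $\mu\{b>0\}\le(\Delta+\kappa/\eta)/(L-\kappa)$, which is less than $\varepsilon$ for small $\kappa$. Take $u=-b$, and use (3.2) and Lemma 2.1. □

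COROLLARY 3.7. *Let $r<\infty$, let $g$ be nondecreasing, and assume $(SM)$. Suppose that $X$ is a normed space with separable dual, $\operatorname{dom}f$ is bounded, and $(D_{0,0})$ is feasible. For each $\varepsilon>0$ there is one $u\le0$, with $\mu\{u\ne0\}<\varepsilon$ and $\|u\|_r<\varepsilon$, such that $(P_{p,u})$ has no duality gap for any $p\in X^*$ and has strong duality for a dense set of $p$.*

*Proof.* Since $\operatorname{dom}f$ is bounded, all these duals are feasible, and both optimal values are Lipschitz in $p$. Apply Theorem 3.4 to a dense sequence in $X^*$. □

In all examples, $\Omega=[0,1]$ with Lebesgue measure, and $s$ denotes its variable.

*Example* 3.1. The bound in Theorem 3.6 is sharp. Fix $\theta>0$ and minimize $x\in[0,\infty)$ subject to $x\ge u(s)+\theta s$. Then $h(u)=(\operatorname{ess\,sup}(u+\theta s))^+$, and $\Delta=1+\theta$ for $\eta=1$.

If $\mu\{u\ne0\}<1$, then $h(u)>0$. Let $y^*$ be a subgradient at such a $u$. Testing it at $u\pm t$ and at $h(u)-\theta s$ shows that $y^*$ is a probability density carried by $\{u+\theta s=h(u)\}$. Up to a null set, this set lies in $\{u\ne0\}$. Thus $\|y^*\|_\infty\,\mu\{u\ne0\}\ge1$, while $\Delta\to1$ as $\theta\to0$. In particular, the uncorrected problem has no multiplier.

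*Example* 3.2. Let $A$ be the inclusion map and $f(x)=e^{-x(0)}$.

(a) Take $X=C[0,1]$ and the constraint $x+u\le0$. Only $y^*=0$ is dual feasible, so the dual value is $0$ for all $u$. On the other hand, $h(u)\ge e^{-\|u\|_\infty}$ for bounded $u$. Hence the correction in Theorem 3.4 may have to be unbounded.

(b) Let $X$ be the space of polynomials and $g$ the indicator function of $\{0\}$, which is not monotone. Condition (1.1) holds, the primal value at $u=0$ is $1$, and the dual value is $0$. The only $u\in U$ vanishing on a set of positive measure is $u=0$. Hence monotonicity cannot be omitted.

**4. Stable Fenchel duality up to a fixed small set.** Theorem 3.4 treats countably many objectives, whereas stable duality concerns all of them. In this section $r=\infty$ and $X$ is a separable normed space. The map $A$ may still be discontinuous. Let $\Theta$ be the set of continuous convex $\varphi:X\to\mathbb R$ for which $h_\varphi$ is proper and weak\* lsc. For these $\varphi$ there is no duality gap, and the issue is dual attainment in $L^1$.

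*Remark* 4.1. Let $g$ be weak\* lsc and bounded below. Suppose that, for some Hausdorff topology on $\operatorname{dom}f$, the sublevel sets of $f+\varphi$ are compact and $A$ is continuous into the weak\* topology. Then $h_\varphi$ is bounded below, and its sublevel sets meet closed balls in weak\* compact sets. By the Krein–Šmulian theorem, it is weak\* lsc.

A standard case in stochastic programming is $X=L^\infty(\mu;\mathbb R^n)$ with the $L^2$-norm, where $A$ is weak\*-weak\* continuous and $f$ is the indicator function of a uniformly bounded closed convex set. For $g$ as above, $\Theta$ then contains every continuous convex function.

THEOREM 4.1. *Let $r=\infty$, let $X$ be a separable normed space, and let $g$ be nondecreasing. Suppose that a constant $\eta>0$ belongs to $U$. Then a typical set $E$ has the following property. For every $\varphi\in\Theta$ and every $\delta>0$, there is $u$ with $0\le u\le\delta1_E$ such that $(P_{\varphi,u})$ has strong duality, with a dual solution in $L^1$.*

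The proof rests on the next lemma, which moves the singular part of every multiplier onto one set without increasing its cost. For $\lambda\in ba$, put
$$(4.1)\qquad h_\varphi^*(\lambda)=\sup_{x,u}\{\lambda(u)-\varphi(x)-f(x)-g(Ax+u)\}.$$
Since $g$ is nondecreasing, $h^*_\varphi(\lambda)<+\infty$ implies $\lambda\ge0$.

LEMMA 4.2. *For a typical $E$ the following holds. Whenever $\varphi\in\Theta$, $\lambda\in ba$, and $h_\varphi^*(\lambda)<+\infty$, there is a positive $\sigma\in ba$ with*
$$\sigma(1_{E^c})=0,\qquad\sigma(1)=\lambda_s(1),\qquad h_\varphi^*(\lambda_a+\sigma)\le h_\varphi^*(\lambda).$$

*Proof.* *Step* 1. We show that for each such pair $(\varphi,\lambda)$ there are $\rho_n\ge0$ in $L^1$ with
$$(4.2)\qquad\rho_n\to\lambda_a\text{ in measure},\qquad\int\rho_n\to\lambda(1),\qquad h_\varphi^*(\rho_n)\le h_\varphi^*(\lambda)+1/n.$$
Since $\varphi\in\Theta$, the function $h_\varphi$ is the conjugate of the restriction of $h_\varphi^*$ to $L^1$. Thus $h_\varphi^*$ is the $w(ba,L^\infty)$-lsc hull of that restriction. Consequently $\lambda$ lies in the $w(ba,L^\infty)$-closure of the convex set
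$$Q_n=\Big\{\rho\in L^1:\ h_\varphi^*(\rho)\le h_\varphi^*(\lambda)+\tfrac1n,\ \Big|\int\rho-\lambda(1)\Big|\le\tfrac1n\Big\}.$$
By (YH), choose $S_n$ with $\mu(S_n)<1/n$ and $\lambda_s(1_{S_n^c})=0$. Then $\lambda_a1_{S_n^c}$ lies in the weak closure of $1_{S_n^c}Q_n$ in $L^1$, hence in its norm closure. Any choice of $\rho_n\in Q_n$ with $\int_{S_n^c}|\rho_n-\lambda_a|<1/n$ satisfies (4.2).

*Step* 2. Give $\Theta$ the topology of pointwise convergence. Consider the finite intersections of sets $\{\varphi:\varphi(B)\subseteq I\}$, where $B$ runs through a countable base of $X$ and $I$ through the rational open intervals. By continuity of the functions $\varphi$, every open subset of $\Theta$ is a union of such intersections. In other words, $\Theta$ has a countable network. So does $T=\Theta\times L^1\times\mathbb R^2$, and therefore every subset of $T$ is separable.

Choose pairs $(\varphi_k,\lambda_k)$ whose associated points $\gamma_k$ are dense in
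$$\Gamma=\{(\varphi,\lambda_a,\lambda(1),h_\varphi^*(\lambda)):\ \varphi\in\Theta,\ h_\varphi^*(\lambda)<+\infty\}\subseteq T.$$
For each $k$, fix a sequence satisfying (4.2). By Lemma 2.3, for a typical $E$ each of these sequences has a subsequence that converges to its limit in norm on $E^c$. Fix such an $E$.

*Step* 3. Let $Z$ be the set of $(\varphi,a,m,c)\in T$ for which some positive $\sigma\in ba$ satisfies
$$\sigma(1_{E^c})=0,\qquad\int a+\sigma(1)=m,\qquad h_\varphi^*(a+\sigma)\le c.$$
The lemma asserts that $\Gamma\subseteq Z$.

The set $Z$ is closed. Indeed, along a convergent net in $Z$ the norms $\|\sigma\|=\sigma(1)$ are eventually bounded, so a subnet of the $\sigma$'s converges for $w(ba,L^\infty)$. Positivity and the three conditions pass to the limit, the last one by (4.1).

It remains to show that $\gamma_k\in Z$. Put $a=(\lambda_k)_a$, and let $(\rho_n)$ be the subsequence from Step 2. Define
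$$\sigma_n=(\rho_n-a)^+1_E,\qquad a_n=\rho_n-\sigma_n.$$
Then $a_n-a=(\rho_n-a)1_{E^c}-(\rho_n-a)^-1_E$. The first term tends to $0$ in $L^1$ by the choice of $E$. The second does so by dominated convergence, since $(\rho_n-a)^-\le a$. By (4.2), the points
$$\Big(\varphi_k,\ a_n,\ \int\rho_n,\ h_{\varphi_k}^*(\lambda_k)+\tfrac1n\Big)$$
belong to $Z$ and converge to $\gamma_k$. □

*Proof of Theorem* 4.1. Let $E$ be as in Lemma 4.2, and let $\varphi\in\Theta$. We may assume that $\delta<\eta$. By monotonicity, $h_\varphi$ is bounded above on the open ball of radius $\eta$, so it is norm continuous there.

The restriction of $h_\varphi$ to $L^\infty(E)=L^1(E)^*$ is proper, convex, and weak\* lsc. It is therefore the conjugate of a proper lsc convex function on $L^1(E)$. By (BR), it has a subgradient $\rho\in L^1(E)$ at some $u$ with
$$\tfrac\delta41_E\le u\le\tfrac{3\delta}41_E.$$
Since $h_\varphi$ is continuous at $u$, the Moreau–Rockafellar sum rule gives a subgradient $\lambda\in ba$ of $h_\varphi$ at $u$ that agrees with $\rho$ on $L^\infty(E)$. For the sets $S$ in (YH),
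$$\lambda_s(1_E)=\lambda_s(1_{E\cap S})\le\int_{E\cap S}\rho.$$
Thus $\lambda_s(1_E)=0$, and so $h_\varphi(u)=\lambda_a(u)-h_\varphi^*(\lambda)$.

Take $\sigma$ from Lemma 4.2. The Young–Fenchel inequality gives
$$h_\varphi(u)\ge\lambda_a(u)+\sigma(u)-h_\varphi^*(\lambda_a+\sigma)\ge h_\varphi(u)+\tfrac\delta4\lambda_s(1).$$
Hence $\lambda_s=0$, that is, $\lambda\in L^1$. □

COROLLARY 4.3. *Let $r=\infty$, let $X$ be a separable normed space, and let $g$ be nondecreasing. Assume $(SM)$, which holds in particular under* (1.1). *For each $\varepsilon>0$ there is a set $E$ with $\mu(E)<\varepsilon$ such that every $\varphi\in\Theta$ admits $u\in L^\infty(E)$, with $\|u\|_\infty<\varepsilon$, for which $(P_{\varphi,u})$ has strong duality.*

*Proof.* Take $u_0$ from Lemma 3.2(ii), applied with $\varepsilon/2$. Apply Theorem 4.1 to $g(u_0+\cdot)$, with a set $E_1$ of measure less than $\varepsilon/2$ and with $\delta=\varepsilon/2$. Then $E=E_1\cup\{u_0\ne0\}$ has the required property. □

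*Example* 4.1. Let $X=\mathbb R^2$ and $f(x)=|x|^2/2$, with feasible sets
$$K_u=\{x:\ x_1+x_2s+u(s)\le s^2\}.$$
Every linear $\varphi$ lies in $\Theta$. If $\nu\ne0$ is normal to $K_u$ at $x$, then $x$ solves the problem for $\varphi=-\langle x+\nu,\cdot\rangle$. A multiplier must then satisfy $A^*y^*=\nu$ and vanish where the constraint is inactive at $x$. So the active set must have positive measure.

(a) No single correction gives $(CC)_A$. A nonempty $K_u$ is a closed convex proper subset of the plane with nonempty interior. It therefore has a boundary point whose normal cone is a single ray. The active set at that point is null. Otherwise its subsets $S$ would give normal vectors $(\mu(S),\int_Ss\,ds)$ that are not all parallel.

(b) Relaxations, which suffice in Theorem 3.4, do not suffice here. Let $\mu(E)<1$, and let $\theta$ be a density point of $E^c$. For every $u\le0$ vanishing off $E$, the vector $(1,\theta)$ is normal to $K_u$ at $x=(-\theta^2,2\theta)$, and the active set is null.

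*Remark* 4.2. Example 3.2(a) shows that weak\* lower semicontinuity cannot be omitted from Theorem 4.1. Separability cannot be omitted either. Take $X=L^\infty[0,1]$ with its own norm and the constraint $x+u\le0$. Given $E$ with $\mu(E)<1$, let $\varphi(x)=\operatorname{ess\,sup}_{E^c}(s-x(s))$. Then $h_\varphi(u)=\operatorname{ess\,sup}_{E^c}(s+u(s))$ is weak\* lsc, but it has no integrable subgradient at any point of $L^\infty(E)$.

**5. Converse and total Fenchel duality.** We now ask for primal solutions, with $\varphi=0$ and $u$ ranging over $L^1$. These are the converse problems of [15, section 6]. The function $g$ need not be monotone in this section.

In nonreflexive spaces, closedness and coercivity do not ensure attainment. There is even a closed bounded convex body in $c_0$ in which no exterior point has a nearest point [11]; see [1] for further results on this phenomenon.

THEOREM 5.1. *Let $r=1$. Suppose that*

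(i) *the set $\{(-Ax,t):f(x)\le t\}$ is closed in $L^1\times\mathbb R$;*

(ii) *$g$ is finite and bounded on bounded sets;*

(iii) *$f(x)\ge\alpha\|Ax\|_1-\beta$ and $g(y)\ge\alpha\|y\|_1-\beta$ for all $x,y$, where $\alpha>0$ and $\beta\in\mathbb R$.*

*Then a typical set $E$ has the following property. For every $u_0\in L^1$ there is $u\in L^1$, equal to $u_0$ off $E$, such that total duality holds for $(P_{0,u})$.*

Assumption (i) holds, for instance, if $f$ is lsc on a Banach space and $A$ is an isomorphic embedding.

*Proof.* Put $F(y)=\inf\{f(x):-Ax=y\}$. By (i) and (iii), $F$ is proper, convex, and lsc, and this infimum is attained when it is finite. We have
$$h(u)=\inf_y\{F(y)+g(u-y)\}\ge\alpha\|u\|_1-2\beta.$$
The convex functions $g$ and $h$ are bounded on bounded sets, hence Lipschitz on them. In particular, strong duality holds at every $u$, and only primal attainment is at issue. By (iii), minimizing sequences for the infimum above are bounded. They remain minimizing under the convex combinations in (K).

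*Step* 1. Let $\Gamma$ be the set of $(u,a)\in L^1\times L^1$ such that some minimizing sequence for $u$ converges almost everywhere to $a$. By (K), every $u$ occurs as a first coordinate. Choose a dense sequence $(u_k,a_k)$ in $\Gamma$, together with corresponding minimizing sequences. By Lemma 2.3, for a typical $E$ the $k$th sequence has a subsequence converging to $a_k$ in norm on $E^c$, for every $k$. Fix such an $E$.

We claim that every $u\in L^1$ has a minimizing sequence that converges in norm on $E^c$. Take $(u,a)\in\Gamma$ and $(u_{k_j},a_{k_j})\to(u,a)$. Choose $y_j$ with
$$F(y_j)+g(u_{k_j}-y_j)\le h(u_{k_j})+\tfrac1j,\qquad\int_{E^c}|y_j-a_{k_j}|\le\tfrac1j.$$
The sequence $(y_j)$ is bounded by (iii). By the Lipschitz properties of $g$ and $h$, it is minimizing for $u$. It converges to $a$ in norm on $E^c$, which proves the claim.

*Step* 2. The function $h-\frac\alpha2\|\cdot\|_1$ is continuous and bounded below. Ekeland's principle on $u_0+L^1(E)$ gives a point $u$ of this affine space with
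$$(5.1)\qquad h(u+e)-h(u)\ge\tfrac\alpha2\big(\|u+e\|_1-\|u\|_1\big)-\tfrac\alpha4\|e\|_1\quad\text{for all }e\in L^1(E).$$
Take a minimizing sequence $(y_n)$ for $u$ as in Step 1. After applying (K) and passing to a subsequence, we may also assume that $(y_n)$ converges almost everywhere and that $F(y_n)$ converges.

Suppose that $(y_n)$ is not Cauchy. Then there are $n_j,m_j\to\infty$ such that $d_j=y_{n_j}-y_{m_j}$ satisfies $\|d_j\|_1\to\ell>0$. Put $e_j=d_j1_E$, so that $\|e_j-d_j\|_1\to0$. Since
$$h(u+d_j)\le F(y_{n_j})+g(u-y_{m_j})\to h(u),$$
we get $\limsup h(u+e_j)\le h(u)$.

Also $e_j\to0$ almost everywhere, so $\|u+e_j\|_1-\|e_j\|_1\to\|u\|_1$ by dominated convergence. Now (5.1) yields $0\ge\alpha\ell/4$, a contradiction.

Thus $y_n$ converges to some $y$, and $F(y)+g(u-y)=h(u)$ by lower semicontinuity. Any $x$ with $-Ax=y$ and $f(x)=F(y)$ solves $(P_{0,u})$. □

*Example* 5.1. This correction cannot always be small in norm. Let $h$ be the $L^1$-distance to $\{y:\int sy\,ds\ge1,\ \|y\|_1\le4\}$. For $\|u\|_1<1$ we have $h(u)=1-\int su\,ds>0$. This distance is not attained, because $\int sv\,ds<\|v\|_1$ for every $v\ne0$.

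**6. Problems without convexity.** Let $X$ now be any set, and let $f:X\to\mathbb R$ and $G:X\to L^1$ be arbitrary maps. For $b\in L^1$, put
$$V(b)=\inf\{f(x):G(x)\le b\}.$$
Exactness of the $L^1$ penalty takes the place of strong duality, and an almost everywhere choice of the constraint level takes the place of the Slater condition.

THEOREM 6.1. *Suppose that $f$ is bounded below and $V(0)<+\infty$. For almost every $t>0$ and every $\varepsilon>0$, there are $L>0$ and $b\ge t$ in $L^1$ with $\mu\{b\ne t\}+\|b-t\|_1<\varepsilon$ such that*
$$(6.1)\qquad V(b)=\inf_{x\in X}\{f(x)+L\|(G(x)-b)^+\|_1\}.$$

*Proof.* We may assume that $f\ge0$. Fix $T,K,N>0$. Consider the triples $m=(\tau,b,c)$ with $\tau\ge0$, $b\in L^1([0,T];L^1)$, and $c\in L^1[0,T]$ that satisfy
$$b(\theta)\ge\theta+\tau,\qquad c(\theta)\ge V(b(\theta))\qquad\text{for almost every }\theta.$$
Put
$$J(m)=K\tau+\int_0^T\big(c(\theta)+N\|b(\theta)-\theta-\tau\|_1\big)\,d\theta\ \ge0.$$
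Call $m'$ a *successor* of $m$ if $\tau'\ge\tau$, $b'\ge b$, and $c'\le c$. In that case set
$$d(m,m')=\tau'-\tau+\int_0^T\|b'(\theta)-b(\theta)\|_1\,d\theta.$$
Write $m\preceq m'$ if, in addition, $J(m')+d(m,m')\le J(m)$.

Along an increasing sequence, the three components converge monotonically and in norm. The limit is an admissible triple because $V$ is nonincreasing. It is an upper bound because $J$ and $d$ are continuous.

Apply (BB), starting from $\tau=0$, $b(\theta)=\theta$, $c=V(0)$. We obtain $m=(\tau,b,c)$ with $J(m)\le C:=TV(0)$ and
$$(6.2)\qquad J(m')+d(m,m')\ge J(m)\quad\text{for every successor }m'\text{ of }m.$$

For $x\in X$, consider the open set
$$O_x=\{(y,z)\in L^1\times\mathbb R:\ f(x)+(N+1)\|(G(x)-y)^+\|_1<z\}.$$
The set of $\theta$ with $(b(\theta),c(\theta))\in O_x$ is null. Otherwise, replacing $(b,c)$ on it by $(\max(b,G(x)),f(x))$ would contradict (6.2). By separability, $\bigcup_xO_x$ is the union of countably many of the $O_x$. Hence, for almost every $\theta$,
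$$c(\theta)\le\inf_x\{f(x)+(N+1)\|(G(x)-b(\theta))^+\|_1\}\le V(b(\theta))\le c(\theta).$$
So $b(\theta)$ satisfies (6.1) with $L=N+1$.

Next, for $\kappa>0$, use in (6.2) the successor $(\tau+\kappa,\max(b,\theta+\tau+\kappa),c)$. For it, $d\le(1+T)\kappa$, and we get
$$N\int_0^T\!\!\int\min(b(\theta)-\theta-\tau,\kappa)\,d\mu\,d\theta\le(K+1+T)\kappa.$$
Divide by $\kappa$ and let $\kappa\downarrow0$. Together with $J(m)\le C$, this gives $\tau\le C/K$ and
$$\int_0^T\big(\mu\{b(\theta)\ne\theta+\tau\}+\|b(\theta)-\theta-\tau\|_1\big)\,d\theta\le\frac{K+1+T+C}N.$$
Use $b(\theta)$ as the correction at the level $t=\theta+\tau$. By Chebyshev's inequality, the levels $t\in[0,T]$ at which the conclusion fails for a given $\varepsilon$ have outer measure at most
$$\frac CK+\frac{K+1+T+C}{N\varepsilon}.$$
Let $N\to\infty$ and then $K\to\infty$. Taking $T\in\mathbb N$ and $\varepsilon=1/j$ completes the proof. □

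COROLLARY 6.2. *Let $b$ and $L$ be as in Theorem* 6.1, *and let $X$ be an open subset of a normed space. Suppose that $x_0$ minimizes $f$ subject to $G(x)\le b$, and that $f$ and $G$ are Gâteaux differentiable at $x_0$. Then there is $y^*\in L^\infty$ with*
$$0\le y^*\le L,\qquad f'(x_0)+G'(x_0)^*y^*=0,\qquad y^*\,(G(x_0)-b)=0.$$

*Proof.* Put $\pi(y)=L\|y^+\|_1$ and $y_0=G(x_0)-b$. By (6.1), $x_0$ minimizes $f+\pi(G(\cdot)-b)$. Since $\pi$ is convex and Lipschitz, $f'(x_0)v+\pi'(y_0;G'(x_0)v)\ge0$ for all $v$. The convex chain rule gives $y^*\in\partial\pi(y_0)$ with $f'(x_0)+G'(x_0)^*y^*=0$. Every element of $\partial\pi(y_0)$ lies between $0$ and $L$ and vanishes on $\{y_0<0\}$. □

*Remark* 6.1. Exceptional levels do occur. Minimize $-x$ over $(-2,2)$, where $G(x)$ is the constant function $1+x^3$. At the level $t=1$, a relaxation on a set of measure less than $1$ leaves the solution $x=0$ unchanged, and no multiplier exists there.

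REFERENCES

[1] J. M. BORWEIN, M. JIMÉNEZ-SEVILLA, AND J. P. MORENO, *Antiproximinal norms in Banach spaces*, J. Approx. Theory, 114 (2002), pp. 57–69.

[2] J. M. BORWEIN AND A. S. LEWIS, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming, 57 (1992), pp. 15–48.

[3] R. I. BOŢ AND E. R. CSETNEK, *Regularity conditions via generalized interiority notions in convex optimization: New achievements and their relation to some classical statements*, Optimization, 61 (2012), pp. 35–65.

[4] R. I. BOŢ, E. R. CSETNEK, AND G. WANKA, *Regularity conditions via quasi-relative interior in convex programming*, SIAM J. Optim., 19 (2008), pp. 217–233.

[5] H. BRÉZIS AND F. E. BROWDER, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math., 21 (1976), pp. 355–364.

[6] A. BRØNDSTED AND R. T. ROCKAFELLAR, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

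[7] J. K. BROOKS AND R. V. CHACON, *Continuity and compactness of measures*, Adv. Math., 37 (1980), pp. 16–26.

[8] E. CASAS, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim., 24 (1986), pp. 1309–1318.

[9] F. H. CLARKE, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1 (1976), pp. 165–174.

[10] D. V. CUONG, B. S. MORDUKHOVICH, N. M. NAM, AND G. SANDINE, *Fenchel–Rockafellar theorem in infinite dimensions via generalized relative interiors*, arXiv:2104.13510.

[11] M. EDELSTEIN AND A. C. THOMPSON, *Some results on nearest points and support properties of convex sets in $c_0$*, Pacific J. Math., 40 (1972), pp. 553–560.

[12] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[13] M. G. GRIGORIAN, *On the convergence of Fourier series in the metric of $L^1$*, Anal. Math., 17 (1991), pp. 211–237.

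[14] J. KOMLÓS, *A generalization of a problem of Steinhaus*, Acta Math. Acad. Sci. Hungar., 18 (1967), pp. 217–229.

[15] C. LI, D. FANG, G. LÓPEZ, AND M. A. LÓPEZ, *Stable and total Fenchel duality for convex optimization problems in locally convex spaces*, SIAM J. Optim., 20 (2009), pp. 1032–1051.

[16] D. MENCHOFF, *Sur la convergence uniforme des séries de Fourier*, Mat. Sb., 11(53) (1942), pp. 67–96.

[17] R. T. ROCKAFELLAR AND R. J.-B. WETS, *Stochastic convex programming: Relatively complete recourse and induced feasibility*, SIAM J. Control Optim., 14 (1976), pp. 574–589.

[18] A. RUSZCZYŃSKI AND A. SHAPIRO, *Optimization of convex risk functions*, Math. Oper. Res., 31 (2006), pp. 433–452.

[19] B. SCHÖLKOPF, A. J. SMOLA, R. C. WILLIAMSON, AND P. L. BARTLETT, *New support vector algorithms*, Neural Comput., 12 (2000), pp. 1207–1245.

[20] K. YOSIDA AND E. HEWITT, *Finitely additive measures*, Trans. Amer. Math. Soc., 72 (1952), pp. 46–66.

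[21] C. ZĂLINESCU, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.
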